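# Existence of Stability in Bottom Responsive Hedonic Games: Who Has to Count Heads?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottom responsiveness models pessimistic players in hedonic games, and Aziz and Brandl showed that it guarantees a strongly individually stable partition. It also contains a second assumption: among acceptable coalitions, a player only counts heads. We ask how much of this assumption is needed and give three answers. First, a strongly individually stable partition exists whenever all players but one are bottom responsive, whatever the preferences of the remaining player. Two exceptions can empty the core. Second, if cardinality is replaced by set inclusion for all players, then a family of mutually acceptable coalitions guarantees strong individual stability if and only if its maximal members form no odd cycle. Third, if avoid sets are also unique and mutual, then the family guarantees strong Nash stability on every subset of the players if and only if its maximal members form no cycle at all.

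## 1 Introduction

An existence theorem for stable coalitions is most useful when we know which of its assumptions produces the stability. Aziz and Brandl [4] studied two assumptions on individual preferences in hedonic games. A *top responsive* player is an optimist, who judges a coalition by its best subset. A *bottom responsive* player is a pessimist, who judges it by its worst subset. They introduced *strong individual stability (SIS)* and proved that bottom responsiveness guarantees it. If worst subsets are unique and mutual, *strong Nash stability (SNS)* is guaranteed as well.

The two assumptions look like mirror images, but they are not. When two coalitions have the same best subset, top responsiveness compares them only if one *contains* the other. When they have the same worst subset, bottom responsiveness compares them by *cardinality*. A bottom responsive player therefore cannot prefer one acceptable partner to another. We ask: *which pessimists have to count heads for a stable partition to exist, and when does nobody have to?*

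We first show that one player is always exempt. If all the others are bottom responsive, she may have arbitrary preferences and an SIS partition still exists (Theorem 1). This fails with two exceptions, and its analogue for top responsive players fails with one.

We then replace cardinality by inclusion for everybody. Stability now depends on how the maximal mutually acceptable coalitions overlap. SIS is guaranteed exactly when they form no odd cycle, and the same holds for the core (Theorem 2). Under mutuality, SNS is guaranteed on every subset of the players exactly when they form no cycle (Theorem 3).

**Outline.** Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 reduces SIS to core stability. The main results are in Sections 5 and 6. Section 7 applies them to additively separable games, and Section 8 concludes.

## 2 Related Work

Top responsiveness is due to Alcalde and Revilla [2]. Dimitrov et al. [8] proved that 'aversion to enemies' games have a non-empty core by repeatedly removing a largest clique. Suzuki and Sung [16] introduced bottom responsiveness, under another name, and extended this result to it. Aziz and Brandl [4] strengthened the conclusion to SIS. Theorem 1 and Proposition 3 below each contain that result. We know of no earlier study of the cardinality condition itself. Ducoffe et al. [9] showed that unequally valued friends can destroy group stability in games with enemies.

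Another line of work restricts the feasible coalitions and allows arbitrary preferences. The core is then guaranteed exactly for normal hypergraphs [14, 7]; see [6] for algorithms. The feasible families of pessimists are closed under subsets. Such a family is not normal once it contains a triple, because the three pairs in the triple form a triangle. In our setting these results therefore cover only two-sided matching [10].

For players who benefit from company, Konishi et al. [13] obtained strong equilibria when there are two alternatives to choose from; see also [3]. Two-sided matching and the two-alternative case are the prototypes for Theorem 2.

Our proof of Theorem 2 rounds a fractional solution given by Scarf's lemma [15, 1]. Huang [11] used balanced matrices for such a rounding in firm–worker markets without peer effects, assuming that the firms' acceptable sets are balanced. Our feasible families are not balanced, and we prove instead that the support of the fractional solution is. Igarashi and Elkind [12] used tie-breaking to pass from core stability to individual stability. Proposition 1 carries that idea over to SIS.

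## 3 Hedonic Games & Stability Concepts

**Hedonic games.** Each player $i\in N=\{1,\dots,n\}$ has a weak order $\succsim_i$ on the coalitions containing her. In a partition $\pi$, her coalition is $\pi(i)$. A coalition $X$ is *acceptable* to $i\in X$ if $X\succsim_i\{i\}$. It is *admissible* if it is acceptable to all its members.

**Stability concepts.** A *move* from $\pi$ consists of a non-empty set $H$ of *movers* and a partition $\pi'$. We require that $\pi'(i)\succ_i\pi(i)$ for all $i\in H$, and that two non-movers are together in $\pi'$ exactly if they are together in $\pi$. The *targets* of the move are the coalitions of $\pi'$ that meet $H$. A partition $\pi$ is

- *SNS* if there is no move, and *Nash stable* if there is no move with $|H|=1$;
- *SIS* if there is no move in which all members of all targets are weakly better off;
- *core stable* if no coalition $T$ *blocks* it, meaning that $T\succ_i\pi(i)$ for all $i\in T$.

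SNS implies SIS, which implies core stability [4]. A core stable partition consists of admissible coalitions.

**Preference restrictions.** For $X\ni i$, let $Av(i,X)$ be the family of $\succsim_i$-worst subsets of $X$ containing $i$. These are her *avoid sets* in $X$. Consider the following conditions on all $X,Y\ni i$.

- **(B1)** If the avoid sets in $X$ are strictly better than those in $Y$, then $X\succ_iY$.
- **(B2)** If $Av(i,X)\cap Av(i,Y)\neq\emptyset$ and $|X|\ge|Y|$, then $X\succsim_iY$.
- **(B2′)** If $Av(i,X)\cap Av(i,Y)\neq\emptyset$ and $X\supseteq Y$, then $X\succsim_iY$.

Player $i$ is *bottom responsive* if (B1) and (B2) hold. We call her *inclusion bottom responsive (IBR)* if (B1) and (B2′) hold, and we call a game IBR if all its players are. A game satisfies *mutuality* if each $Av(i,X)$ has a single member $av(i,X)$, and $j\in av(i,X)\Leftrightarrow i\in av(j,X)$ for all $i,j\in X$.

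Player $i$ is *top responsive* if each $X\ni i$ has a unique best subset $ch(i,X)$ containing $i$, and $X\succ_iY$ holds whenever $ch(i,X)\succ_i ch(i,Y)$, or $ch(i,X)=ch(i,Y)$ and $X\subsetneq Y$. Reversing a top responsive order gives an IBR order, which need not be bottom responsive.

**Lemma 1.** *Let $X$ be acceptable to an IBR player $i$. If $i\in Y\subseteq X$, then $Y$ is acceptable to $i$ and $X\succsim_iY$. If $i$ is bottom responsive, then $X\succsim_iY$ for every acceptable $Y$ with $|Y|\le|X|$.*

*Proof.* Let $Z\ni i$. If $\{i\}\in Av(i,Z)$, then $Z\succsim_i\{i\}$ by (B2′). Otherwise $\{i\}\succ_iZ$ by (B1). So $Z$ is acceptable exactly if $\{i\}\in Av(i,Z)$, and this property passes to subsets containing $i$. Now apply (B2′) or (B2). ∎

A *structure* is a family $\Delta$ of coalitions that contains the singletons and is closed under non-empty subsets. Its maximal members are its *facets*. By Lemma 1, the admissible coalitions of an IBR game form a structure. Every structure arises in this way.

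**Lemma 2.** *Let $\Delta$ be a structure. For each $i$, let $w_i$ be a real function on the coalitions containing $i$ that increases strictly under inclusion. There is an IBR game with mutuality and structure $\Delta$ in which each $i$ ranks her coalitions in $\Delta$ by $w_i$. If $w_i(X)=|X|$ for all $X$, then $i$ is bottom responsive.*

*Proof.* Let $C_1,\dots,C_r$ be the minimal coalitions outside $\Delta$. Put
$$p_i(X)=\sum_{s:\ i\in C_s\subseteq X}2^s,\qquad a_i(X)=\{i\}\cup\bigcup_{s:\ i\in C_s\subseteq X}C_s .$$
Let $i$ prefer lower $p_i$ and, for equal $p_i$, higher $w_i$.

A set $Y$ with $i\in Y\subseteq X$ has $p_i(Y)=p_i(X)$ exactly if $Y\supseteq a_i(X)$. Hence $a_i(X)$ is the unique avoid set in $X$. Also, $p_i(X)=p_i(Y)$ exactly if $a_i(X)=a_i(Y)$. This gives (B1) and (B2′), and it gives (B2) when $w_i$ is cardinality.

For $j\ne i$, we have $j\in a_i(X)$ exactly if some $C_s\subseteq X$ contains both players, so mutuality holds. Finally, $X$ is admissible exactly if it contains no $C_s$. ∎

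**Wish lists.** Our examples give each player a possibly empty *list* $L_1,\dots,L_r$ of coalitions containing her. Let $b_i(X)=n(r+1-s)$ if $L_s$ is the first entry contained in $X$, and let $b_i(X)=0$ if there is none.

A *pessimist* with this list has the preferences of Lemma 2 for $w_i(X)=b_i(X)+|X|$. With an empty list she is bottom responsive. An *optimist* with this list has utility $b_i(X)-|X|$. She is top responsive, with $ch(i,X)$ equal to the first entry contained in $X$, or to $\{i\}$ if there is none.

A set is *realized* by $\pi$ if it lies within one coalition of $\pi$. For pessimists and a partition $\pi\subseteq\Delta$, the definitions give the following.

> (∗) Suppose that $S\in\Delta$ is not realized, that every member of $S$ lists $S$, and that no member has an earlier entry realized. Then $S$ blocks $\pi$.

## 4 From Core Stability to Strong Individual Stability

Consider a move and a target $T\not\subseteq H$. The non-movers in $T$ come from a single coalition $S(T)\in\pi$, which we call the *source* of $T$. We have $S(T)\setminus H=T\setminus H$. Hence distinct targets have distinct sources, and every member of a source lies in some target. Moreover $S(T)\ne T$, since $T$ contains a player who strictly gains.

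Define $\omega(X)=\sum_{i\in X}(2^n+2^{i-1})$. This weight is additive and injective, and larger coalitions are heavier. The *refined game* has the strict preferences
$$X\succ_i^*Y\iff X\succ_iY,\ \text{ or }\ X\sim_iY\text{ and }\omega(X)>\omega(Y).$$

**Proposition 1.** *In any hedonic game, a partition that is core stable in the refined game is SIS in the original game.*

*Proof.* Suppose that a move violates SIS. A target consisting of movers blocks in both games, so assume that every target has a source. The sources are disjoint and are covered by the targets. Therefore
$$\sum_T\bigl(\omega(T)-\omega(S(T))\bigr)\ge0 .$$
No term is zero, so some target has $\omega(T)>\omega(S(T))$. Its movers strictly gain. Its non-movers weakly prefer $T$ to $S(T)$, and their ties are broken in favour of $T$. Thus $T$ blocks in the refined game. ∎

## 5 Bottom responsiveness with one exception

**Theorem 1.** *If all players except at most one are bottom responsive, then an SIS partition exists.*

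Nothing is assumed about the exceptional player. Before the proof, we show that three natural extensions fail.

**Proposition 2.**

1. *The core can be empty if all but two players are bottom responsive, even if those two are both IBR or both top responsive.*
2. *The core can be empty if one player is bottom responsive and all others are top responsive.*
3. *An IBR game with mutuality in which all but one player are bottom responsive need not have an SNS partition.*

*Proof.* (1) Let $A=\{1,2\}$, $B=\{3\}$ and $C=\{4,5,6\}$, with facets $A\cup B$, $B\cup C$ and $A\cup C$. Players $3,\dots,6$ are pessimists with empty lists. Players 1 and 2 are pessimists or optimists with the list $A\cup B,\ A\cup C$. Every coalition outside the structure contains player 3 and is unacceptable to her.

Consider a partition within the structure. If it contains $A\cup B$, then $B\cup C$ blocks. If it contains $A\cup C$, then $A\cup B$ blocks. Otherwise $A\cup C$ blocks.

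(2) Player 4 is a pessimist with an empty list, for the facets $\{1,4\},\{2,3,4\},\{1,2,3\}$. The others are optimists with the lists
$$1:\ \{1,4\},\{1,2\}\qquad 2:\ \{1,2\},\{2,3,4\}\qquad 3:\ \{2,3,4\}.$$
The admissible choices for $\pi(4)$ are $\{4\}$, $\{1,4\}$ and $\{2,3,4\}$. The partition is then blocked by $\{1,4\}$, $\{2,3,4\}$ and $\{1,2\}$ respectively.

(3) Take players $o,a,a',b$ and two further disjoint pairs $W,W'$. The facets are
$$\{o,b\}\cup W,\quad \{o,b\}\cup W',\quad \{a\}\cup W,\quad \{a'\}\cup W',\quad \{o,a\},\quad \{o,a'\}.$$
All players are pessimists. Player $o$ lists $\{o,a\},\{o,a'\}$, and the other lists are empty.

Let $\pi$ be core stable. If $|\pi(o)|=4$, then $a$ or $a'$ is alone and blocks with $o$. If $\pi(o)$ is not a facet, then $\{o,b\}\cup W$ blocks. So $\pi(o)$ is $\{o,a\}$ or $\{o,a'\}$. We treat the first case, as the second is the same. The two members of $W$ are together, since otherwise the union of their coalitions blocks. Now $a$ can join $W$ while $b$ and $W'$ join $o$, and all four movers gain. ∎

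**Proof of Theorem 1.** Let all players in $P=N\setminus\{o\}$ be bottom responsive. Call a coalition *tolerated* if it is acceptable to all its members in $P$. By Lemma 1, non-empty subsets of tolerated coalitions are tolerated.

A partition $\sigma$ of $P$ into tolerated coalitions is *greedy* if every tolerated $R\subseteq P$ has a member $j$ with $|\sigma(j)|\ge|R|$. Repeatedly removing a largest tolerated set gives a greedy partition, because the first removed set that meets $R$ is at least as large as $R$.

For a partition $\pi$ of $N$, let $\pi^-$ be its restriction to $P$. Call $\pi$ *good* if its coalitions are tolerated and $\pi^-$ is greedy. Good partitions exist, as $o$ may be alone. Fix a good $\pi$ for which $\pi(o)$ is best under $\succ_o^*$.

*Claim. Let $T\ni o$ be tolerated, with $|\pi^-(j)|<|T|$ for all $j\in T\cap P$. Then $T$ belongs to a good partition.*

This is clear for $T=\{o\}$. Otherwise put $Q=T\cap P$. Keep the coalitions of $\pi^-$ that are larger than $Q$. By assumption they are disjoint from $Q$. Add $Q$, and partition the rest of $P$ by repeatedly removing a largest tolerated set.

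To see that the result is greedy, let $R\subseteq P$ be tolerated. If $|R|>|Q|$, then some $j\in R$ has $|\pi^-(j)|\ge|R|$, and her coalition was kept. If $|R|\le|Q|$, then the first coalition of the construction that meets $R$ is at least as large as $R$. Adding $o$ to $Q$ proves the claim.

Now suppose that a move $(H,\pi')$ shows that $\pi$ is not SIS. Its targets are tolerated, since their members weakly gain. If $H=\{o\}$, then $\pi'$ is good and better for $o$, a contradiction.

Otherwise choose $h\in H\cap P$ with $m=|\pi(h)|$ maximum, and let $T=\pi'(h)$. Lemma 1 gives $|T|>m$. So every mover $j\in T\cap P$ has $|\pi^-(j)|<|T|$.

Suppose that $T$ has a source $S$ with $|S|\ge|T|$. Then $|S|>m$, so $S$ contains no mover from $P$. Hence $S\setminus\{o\}\subseteq T\setminus\{h\}$. Comparing sizes forces $o\in S$ and $T=(S\setminus\{o\})\cup\{h\}$. But then $T\subseteq P$ and $|\pi^-(j)|<|T|$ for all $j\in T$, although $\pi^-$ is greedy.

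So $T$ has no source, or its source is smaller than $T$. In both cases $|\pi^-(j)|<|T|$ for all $j\in T\cap P$. As $\pi^-$ is greedy, it follows that $o\in T$. By the claim, $T$ belongs to a good partition.

If $o$ is a mover, then $T\succ_o\pi(o)$. If not, then $\pi(o)$ is the source of $T$, so $T\succsim_o\pi(o)$ and $|T|>|\pi(o)|$. Either way $T\succ_o^*\pi(o)$, contrary to the choice of $\pi$. ∎

## 6 Inclusion bottom responsiveness

We now allow every player to stop counting. A *cycle* of length $k\ge2$ in a structure is a sequence $v_1,F_1,\dots,v_k,F_k$ of distinct players and distinct facets with $v_t,v_{t+1}\in F_t$. Indices are taken modulo $k$. The cycle is *odd* if $k$ is odd.

**Theorem 2.** *For a structure $\Delta$, the following are equivalent.*

1. *$\Delta$ has no odd cycle.*
2. *Every IBR game with structure $\Delta$ has an SIS partition.*
3. *Every IBR game with mutuality and structure $\Delta$ has a core stable partition.*

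For non-empty $W\subseteq N$, let $\Delta|_W$ be the structure on $W$ formed by the members of $\Delta$ contained in $W$.

**Theorem 3.** *A structure $\Delta$ has no cycle if and only if, for every non-empty $W\subseteq N$, every IBR game with mutuality and structure $\Delta|_W$ has an SNS partition.*

Neither theorem extends to the strict core, where a coalition may block if all its members weakly gain and one strictly gains. With facets $\{1,2\}$ and $\{2,3\}$ and empty lists, the strict core is already empty.

A facet on a cycle may contain further players of the cycle. For example, the facets $\{1,2,3,x\}$, $\{1,2,3,y\}$ and $\{1,2,3,z\}$ form an odd cycle, although their incidence matrix is balanced in the sense recalled below. So balancedness of the facets does not guarantee a core stable partition.

We prove the existence part of Theorem 2 in a stronger form. Say that $i$ *counts up to $q$* if $X\succsim_iY$ for all acceptable $X,Y$ with $|X|\ge|Y|$ and $|Y|<q$.

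**Proposition 3.** *Suppose that every player of an IBR game counts up to $q$, and that no odd cycle consists of facets with at least $q$ members. Then the refined game has a core stable partition, so the original game has an SIS partition.*

For $q=1$ the counting condition is vacuous, and we obtain (1)⇒(2). For $q=n+1$ the cycle condition is vacuous, and we recover Theorem 2 of [4].

**Proof of Proposition 3.** We use two known results.

- *Scarf's lemma* [15, 1]. Let $\mathcal L$ be a family of coalitions, and let each player strictly order those containing her. There is $x\in\mathbb R_{\ge0}^{\mathcal L}$ with $\sum_{S\ni i}x_S\le1$ for all $i$ and with the following property. Every $T\in\mathcal L$ has a member $i$ for whom $\sum_{S\ni i}x_S=1$ and every $S\ni i$ with $x_S>0$ is at least as good as $T$.
- *Balanced matrices* [5]. A 0–1 matrix $A$ is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. In that case all vertices of $\{y\ge0:Ay\le\mathbf 1\}$ are integral.

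By Lemma 1 and the definition of $\omega$,
$$X\succ_i^*Y\quad\text{whenever } i\in Y\subsetneq X\text{ and $X$ is admissible}.\tag{M}$$
Apply Scarf's lemma to the refined preferences and the family $\mathcal L$ of admissible coalitions with at least $q$ members. Let $\mathcal S=\{S:x_S>0\}$.

*Any two members $S,S'$ of $\mathcal S$ that lie in a common facet are nested.* Otherwise $T=S\cup S'$ belongs to $\mathcal L$ and strictly contains both. By (M), every member of $T$ then lies in a coalition of $\mathcal S$ that she finds worse than $T$. This contradicts Scarf's lemma.

*The player–coalition incidence matrix of $\mathcal S$ is balanced.* A forbidden submatrix splits into cycles, one of which is odd. This gives an odd $k\ge3$, players $v_1,\dots,v_k$, and sets $S_t\in\mathcal S$ with $S_t\cap\{v_1,\dots,v_k\}=\{v_t,v_{t+1}\}$. No two of these sets are nested. Facets $F_t\supseteq S_t$ are therefore distinct. They form an odd cycle of facets with at least $q$ members, a contradiction.

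Hence $x$ is a convex combination of incidence vectors of families of disjoint members of $\mathcal S$. Let $\mu$ be one such family with a positive coefficient. It covers every $i$ with $\sum_{S\ni i}x_S=1$. So every $T\in\mathcal L$ has a covered member $i$ with $\mu(i)\succsim_i^*T$.

Extend $\mu$ to a partition $\pi$ by repeatedly removing the $\omega$-heaviest admissible set of remaining players. Suppose that $T$ blocks $\pi$ in the refined game. Then $T$ is admissible and $T\notin\mathcal L$, so $|T|<q$.

If $T$ meets a coalition $R\in\mu$, then $\omega(R)>\omega(T)$. Otherwise the first removed set $R$ that meets $T$ has $\omega(R)\ge\omega(T)$. In both cases $|R|\ge|T|$. A player $i\in R\cap T$ counts up to $q$, so $R\succsim_i^*T$, a contradiction. Thus $\pi$ is core stable in the refined game, and Proposition 1 applies. ∎

**Proof of Theorem 2.** We have shown (1)⇒(2), and (2)⇒(3) is immediate. Suppose that $\Delta$ has an odd cycle. We construct lists for pessimists such that every partition $\pi\subseteq\Delta$ is blocked. Note that if two realized sets intersect, then their union is in $\Delta$.

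*Case 1: some minimal coalition $C=\{v_1,\dots,v_k\}$ outside $\Delta$ has $k\ge3$.* Put $S_t=C\setminus\{v_t\}$. Give $v_t$ the list $S_{t-1},S_{t-2},\dots,S_{t+1}$, and leave the other lists empty. Any two of the sets intersect and have union $C$, so at most one is realized. If none is, then $S_1$ blocks by (∗). If $S_t$ is, then $S_{t+1}$ blocks, because every player in both sets lists $S_{t+1}$ before $S_t$.

*Case 2: every coalition outside $\Delta$ contains a pair outside $\Delta$.* It suffices to find an odd $k\ge3$ and $S_1,\dots,S_k\in\Delta$ such that

- (a) $S_t\cap S_{t+1}\ne\emptyset$ and $S_t\cup S_{t+1}\notin\Delta$ for all $t$;
- (b) every player lies in at most two of the sets, and if in two, they are consecutive.

Indeed, let every player list the sets containing her, with $S_{t+1}$ before $S_t$. By (a), no two consecutive sets are both realized. As $k$ is odd, there is a $t$ for which neither $S_t$ nor $S_{t+1}$ is realized. Then $S_t$ blocks by (∗).

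To find the sets, take a shortest odd cycle $v_1,F_1,\dots,v_k,F_k$.

Suppose first that $k=3$. Put $Z=F_1\cap F_2\cap F_3$ and $S_t=(F_t\setminus Z)\cup\{v_t,v_{t+1}\}$. The union of the distinct facets $F_t$ and $F_{t+1}$ contains a pair outside $\Delta$. This pair avoids $F_t\cap F_{t+1}$, so it lies in $S_t\cup S_{t+1}$. This gives (a). A player in all three sets would lie in $Z$, and hence in all three pairs $\{v_t,v_{t+1}\}$, which is impossible. This gives (b).

Now suppose that $k\ge5$. Put $V=\{v_1,\dots,v_k\}$ and $S_t=(F_t\setminus V)\cup\{v_t,v_{t+1}\}$. Player $v_t$ lies only in $S_{t-1}$ and $S_t$. A player outside $V$ who lies in non-consecutive facets $F_r,F_s$ with $r<s$ would split the cycle into cycles of lengths $s-r+1$ and $k-(s-r)+1$. Both are shorter than $k$, and one is odd. This proves (b).

If (a) fails, we may assume that $S_1\cup S_2$ lies in a facet $F$. Then $F\in\{F_1,F_2\}$, since otherwise $v_1,F_1,v_2,F_2,v_3,F$ is a cycle of length three. Reversing the cycle if necessary, let $F=F_2$. Some member of $F_1$ is outside $F_2$, and it must be $v_s$ for some $4\le s\le k$.

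- If $s$ is even, then $v_2,F_2,v_3,\dots,v_s,F_1$ is an odd cycle of length $s-1$.
- If $s$ is odd, then $v_s,F_s,\dots,v_k,F_k,v_1,F_2,v_2,F_1$ is an odd cycle of length $k-s+3$.

Both are shorter than $k$. This contradiction proves (a). ∎

For Theorem 3 we need an observation from the proof of Theorem 3 in [4]. It does not use cardinality.

**Lemma 3.** *In an IBR game with mutuality, every target of a move from a partition into admissible coalitions is admissible.*

*Proof.* Each mover $i$ in a target $T$ accepts $T$, so $av(i,T)=\{i\}$. By mutuality, the avoid set $av(j,T)$ of a non-mover $j\in T$ contains no mover. It is therefore a subset of $\pi(j)$, and so it is acceptable to $j$. Hence $T\succsim_j av(j,T)\succsim_j\{j\}$. ∎

**Proof of Theorem 3.** A cycle of $\Delta|_W$ extends to a cycle of $\Delta$, so for existence it suffices to treat $W=N$. Let $\Delta$ have no cycle. Then the bipartite incidence graph of players and facets is a forest. By Proposition 3, the refined game has a core stable partition $\pi$. Suppose that there is a move from $\pi$ in the original game.

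Every target $T$ has a source, since otherwise it blocks. Moreover $S(T)\not\subseteq T$, since otherwise $T$ blocks in the refined game by Lemma 3 and (M). So some mover in $S(T)$ goes to a target other than $T$. Following such movers, we find distinct targets $T_1,\dots,T_r$ with $r\ge2$ and sources $S_1,\dots,S_r$, together with
$$\text{non-movers } g_t\in S_t\cap T_t\qquad\text{and}\qquad\text{movers } h_t\in S_t\cap T_{t+1}.$$
These $2r$ players are distinct.

In the cyclic sequence $g_1,S_1,h_1,T_2,g_2,\dots,h_r,T_1$, replace each coalition by a facet containing it. We obtain a closed walk in the forest that visits no player twice. If the facets before and after some player differed, the rest of the walk would join them without using that player, giving a cycle. So all the facets coincide. Then $S_1\cup S_2$ is admissible, and by (M) it blocks in the refined game. This contradiction shows that $\pi$ is SNS.

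Conversely, let $\Delta$ have a cycle. If it has an odd cycle, or if Case 1 above applies, we already have a game with an empty core. Otherwise take a shortest cycle $v_1,F_1,\dots,v_k,F_k$. Its length is even.

Suppose that $k=2$. There are $x\in F_1\setminus F_2$ and $y\in F_2\setminus F_1$ with $\{x,y\}\notin\Delta$. Let $W=\{v_1,v_2,x,y\}$, and take pessimists with the lists
$$v_1:\{v_1,x\}\qquad v_2:\{v_2,y\}\qquad x:\{x,v_2\}\qquad y:\{y,v_1\}.$$
In a Nash stable partition, $x$ and $y$ are apart. Player $v_1$ is with $x$, since otherwise she would join $x$'s coalition. Likewise $v_2$ is with $y$. Then $x$ and $y$ both gain by changing places.

Suppose that $k\ge4$, and let $W=\{v_1,\dots,v_k\}$. A facet containing two non-consecutive players of $W$ would close a shorter cycle with one of the two arcs between them. So the facets of $\Delta|_W$ are the pairs $\{v_t,v_{t+1}\}$. Let $v_t$ be a pessimist with the list $\{v_t,v_{t+1}\},\{v_{t-1},v_t\}$, as in the four-player example of [4, Proposition 2]. By (∗), a core stable partition realizes one of any two consecutive pairs. It is therefore a perfect matching. The players who hold their second entry can all move on to their successors, and all of them gain. ∎

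## 7 Existence of stability for additively separable games

In an additively separable game, player $i$ values a coalition $X$ at $\sum_{j\in X\setminus\{i\}}u_i(j)$. A player is *averse to enemies* if all her values lie in $\{-n,1\}$ [8]. She is then bottom responsive [16], so Theorem 1 applies.

**Corollary 1.** *An additively separable game in which all players but one are averse to enemies has an SIS partition.*

Now let friends be valued unequally. Given an undirected friendship graph $G$, let $u_i(j)>0$ be arbitrary when $ij$ is an edge, with no symmetry of values required. Otherwise let $u_i(j)=-L$, where $L$ exceeds every player's total value for her friends. We call this a *weighted aversion to enemies game* on $G$.

The unique avoid set of $i$ in $X$ consists of $i$ and her enemies in $X$. The game is thus IBR with mutuality, and its facets are the maximal cliques of $G$. It is not bottom responsive as soon as some player values two friends differently.

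**Corollary 2.** *If the maximal cliques of $G$ form no odd cycle, then every weighted aversion to enemies game on $G$ has a partition that is both SIS and Nash stable. If every block of $G$ is a clique, then it has an SNS partition.*

*Proof.* Theorem 2 gives an SIS partition. By Lemmas 1 and 3, a single mover harms nobody in the coalition she joins. So this partition is also Nash stable. If every block is a clique, the maximal cliques form no cycle, and Theorem 3 applies. ∎

The first statement covers bipartite graphs, but it also allows large coalitions. Suppose that each player has one profession and one home town, and that two players are friends exactly if they share either. Every maximal clique is then a profession or a town. The two kinds alternate along any cycle, so all cycles are even.

## 8 Conclusions

We separated the pessimism in bottom responsiveness from the head counting that comes with it. For SIS on arbitrary structures, one player can be exempted from both assumptions, but two cannot even be exempted from counting. All pessimists can stop counting exactly when the facets form no odd cycle. Under mutuality, SNS on all subsets of the players is guaranteed exactly when there is no cycle.

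Several questions remain. Our proof of Theorem 2 uses Scarf's lemma and gives no polynomial-time algorithm. Its counterexamples are not additively separable in general, so we do not claim a converse to Corollary 2. Finally, Theorem 3 ranges over all subsets of the players, and we leave open the exact condition for SNS on a fixed player set.
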